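# Analytic boundary-value problems need more function values than initial-value problems in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many exact values of the right-hand side are needed to solve a system of $d$ differential equations with two-point boundary conditions to within $\varepsilon=2^{-N}$. The right-hand side is analytic and bounded in a fixed complex domain, and the shooting iteration is a contraction. We prove that the worst-case number of values is of order $N\log(1+\min\{d,N\})$, with constants independent of $d$, for both deterministic and randomized adaptive algorithms. This order is attained by first-order systems with separated linear conditions, and by the Dirichlet problem for $z''=f(t,z)$. For initial-value problems in the same class the order is $N$. Hence the factor $\log\log 1/\varepsilon$, which Kacewicz removed from the complexity bounds for finite smoothness, cannot be removed for analytic data when $d\ge N$. We also find the order of the minimal total cost, over all methods, of solving smooth contractive equations from perturbed values of logarithmic cost.

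## 1. Introduction

A nonlinear boundary-value problem is commonly solved by an iteration in which every step calls an initial-value solver. This paper is about whether the repetition is inherent, that is, whether a boundary-value problem needs substantially more information than a single initial-value problem.

For right-hand sides of finite smoothness and systems of fixed dimension, it does not. The bounds of Kacewicz [7] left a gap of a factor $\log\log1/\varepsilon$, which he closed in [8] through a general study of iterations whose steps can be computed with error $\delta$ at cost $c(\delta)$. If $c$ grows fast enough, the whole computation costs a constant multiple of its last step. Results of the same kind are known for multiple-precision zero-finding [2] and for convex optimization [13]. For linearly convergent iterations and $c(\delta)=\log1/\delta$, however, the total cost found in [8] is of order $c(\varepsilon)^2$. The lower bounds there concern the choice of precisions in a given iteration, and do not cover other algorithms.

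Logarithmic cost is the case that arises for analytic data. For a scalar linear model problem with such data, Werschulz [15] showed that the complexity is of order $N=\lceil\log1/\varepsilon\rceil$. For a system of $d$ equations and an initial-value solver of logarithmic cost, the approach of [8] uses about $dN$ values with Newton's method and $N^2$ values with simple iteration. The usual reduction to integration gives a lower bound of order $N$ only.

Our main result (Theorem 4) is that the complexity is
$$\Theta\bigl(N\log(1+\min\{d,N\})\bigr),$$
uniformly in $d$, whereas that of initial-value problems is $\Theta(N)$. We count exact values of the vector $f(t,z)$, and assume that $f$ is analytic and bounded in a fixed complex domain and that the shooting iteration is a contraction. For $d\ge N$ the complexity is of order $\log1/\varepsilon\cdot\log\log1/\varepsilon$. The lower bound holds for all adaptive algorithms, including randomized ones, and already for linear systems with small coefficients.

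The upper bound (Theorem 1) combines known ideas: Newton's method with growing precision [2,8], difference quotients in place of the Jacobian [10], and Kiełbasiński's binary cascade of iterative refinement [9], which has a counterpart in relaxed power series arithmetic [6].

The main work is the lower bound (Theorem 2). Each newly found group of digits of the solution must be integrated against the unknown coefficient matrix. For groups of a given length this takes about $N$ values in all, and there are about $\log\min\{d,N\}$ essentially different lengths. One exact value might serve all lengths at once, so these counts cannot simply be added. We show that they do add by a rank inequality for approximately Toeplitz block matrices (Lemma 3). Summation over scales is familiar from lower bounds for data structures [14], and random matrices from lower bounds for matrix–vector queries [1,4]. We know of no earlier version of the rank inequality or of the separation that it yields. The same bound settles the case of logarithmic cost for smooth contractions, over all methods (Theorem 3).

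## 2. Perturbed values and linearized equations

Vector norms are Euclidean, matrix norms are spectral, and $\log=\log_2$. For $0<\varepsilon\le1/2$ we put $N=\lceil\log1/\varepsilon\rceil$. The constants $C,c_1,c_2,\eta$, and those in the $O$ notation, do not depend on $d$ or $\varepsilon$.

Let $F$ map the ball $\|x\|\le2$ of $\mathbb R^d$ into $\mathbb R^d$. For fixed $q\in(0,1)$ and $\Lambda_1>0$, assume that on this ball
$$\|I-F'(x)\|\le q,\qquad \|F(0)\|\le1-q,\tag{1}$$
$$\|F'(x)-F'(y)\|\le\Lambda_1\|x-y\|.\tag{2}$$
Then $\phi(x)=x-F(x)$ is a contraction, and $F$ has a unique zero $\alpha$, with $\|\alpha\|\le1$. With $\kappa=1/(1-q)$ we have $\|F'(x)\|\le2$ and $\|F'(x)^{-1}\|\le\kappa$.

### 2.1. Cost of a value and cost of a method

As in [8], a value of $F$ (equivalently, of $\phi$) with error at most $\delta\in(0,1]$ costs $c(\delta)$, where $c$ is positive and nonincreasing. The perturbation is otherwise arbitrary. A method may choose its points and accuracies adaptively, and combine the values in any way. Its total cost $TC(\varepsilon)$ is the worst-case sum of the costs of the values that it uses to find $\alpha$ to within $\varepsilon$.

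### 2.2. The linearized equation

Fix $x$ with $\|x\|\le3/2$, and let $J=F'(x)$. For a unit vector $v$ and $0<\tau\le1/2$, compute $F(x+\tau v)$ and $F(x)$ with error $\tau^2$. Their difference quotient is within $(\Lambda_1/2+2)\tau$ of $Jv$. Hence, for any $v$ and $0<\gamma\le1$, two values with error proportional to $\gamma^2$ give a vector within $\gamma\|v\|$ of $Jv$. We call this vector a *$\gamma$-product* of $v$.

Put $\gamma_i=2^{-2^i}/4$, so that $\gamma_i=4\gamma_{i-1}^2$.

**Lemma 1.** *For each $i\ge0$ there is a procedure $S_i$ which, given $r\in\mathbb R^d$, returns $u$ with $\|r-Ju\|\le\gamma_i\|r\|$. For $j=0,\dots,i$ it uses at most $C2^{i-j}$ values with error $\eta2^{-2^{j+1}}$, and it uses no other values.*

**Proof.** For $S_0$, start from $u=0$ and repeatedly replace $u$ by $u+r-\tilde u$, where $\tilde u$ is a $\gamma$-product of $u$ and $\gamma=(1-q)^2/64$. The distance $e$ to $J^{-1}r$ becomes at most $(q+\gamma)e+\gamma\kappa\|r\|$ after each step. The fixed point of this recursion is at most $\|r\|/32$. A constant number of steps therefore gives $\|r-Ju\|\le\|r\|/8$.

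For $i\ge1$, let $u_1=S_{i-1}(r)$, so that $\|u_1\|\le2\kappa\|r\|$. Let $r_1$ be $r$ minus a $\gamma_{i-1}^2/(2\kappa)$-product of $u_1$, and return $u=u_1+S_{i-1}(r_1)$. Then $\|r_1\|\le2\gamma_{i-1}\|r\|$, and
$$\|r-Ju\|\le\gamma_{i-1}\|r_1\|+\gamma_{i-1}^2\|r\|\le\gamma_i\|r\|.$$
The count follows because $S_j$ is called $2^{i-j}$ times. □

In low dimension the recursion can be stopped early.

**Lemma 2.** *If $c(\delta)=O(\log2/\delta)$, then $S_i$ can be implemented at cost $O\bigl(2^i\min\{i+1,\log(1+d)\}\bigr)$.*

**Proof.** Each level $j$ in Lemma 1 costs $O(2^i)$. Let $i_0=\lceil\log(1+d)\rceil$. If $i<2i_0$, there is nothing more to prove.

Otherwise, compute the columns of $J$ by $\gamma$-products with $\gamma=\gamma_{i-i_0}/(2\kappa\sqrt d)$. This costs $O(d(2^{i-i_0}+\log2d))=O(2^i)$. The resulting matrix $\tilde J$ satisfies $\|\tilde J-J\|\le\gamma_{i-i_0}/(2\kappa)$ and $\|\tilde J^{-1}\|\le2\kappa$. Thus $r\mapsto\tilde J^{-1}r$ can replace $S_{i-i_0}$ at no further cost, and only $i_0$ levels remain. □

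## 3. Cascades of precisions—upper bounds on the total cost

We now define a stage that reduces the error from $e=2^{-4m/5}$ to $2^{-m}$. Decrease $\eta$ so that $\eta\le1/(6\kappa)$. Given $x$ with $\|x-\alpha\|\le e$, compute a value $r$ of $F(x)$ with error $\delta=\eta2^{-m}$, and put
$$x^+=x-S_i(r),\qquad\text{where } m/4<2^i\le m/2.$$
Since $\|F(x)-J(x-\alpha)\|\le\Lambda_1e^2/2$ and $\|r\|\le2e+\delta$, we get
$$\|x^+-\alpha\|\le\kappa\left(\tfrac12\Lambda_1e^2+2\gamma_ie+2\delta\right)\le2^{-m}\left(\kappa\Lambda_12^{-3m/5}+\kappa2^{-m/20}+\tfrac13\right).$$
This is at most $2^{-m}$ for $m\ge m_0$, where $m_0\ge2$ is a constant.

The method starts from $0$ with a constant number of steps of $\phi$ at a constant accuracy, which give error $2^{-m_0}$. After decreasing $\eta$ again, we may take this accuracy to be $\eta/2$. The method then performs, in increasing order of $m$, the stages with $m=(4/5)^lN\ge m_0$, $l=0,1,\dots$.

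Say that a value has precision $b$ if it is computed with error $\eta2^{-b}$. All precisions lie in $[1,N]$. By Lemma 1, stage $m$ uses $O(m/b)$ values of precision at least $b$. The whole method therefore uses at most $C_1N/b$ such values, for an integer constant $C_1$. Consequently, there are at most $C_1N$ values, and the $\nu$th highest precision is at most $\min\{N,C_1N/\nu\}$. Grouping the values in blocks of $C_1$ gives (3) below.

For logarithmic cost we use Lemma 2 instead. Stage $m$ then costs $O(m\log(1+\min\{d,N\}))$, and the numbers $m$ sum to at most $5N$. This proves our first result.

**Theorem 1.** *Let $F$ satisfy (1) and (2).*

(i) *There are constants $C,\eta>0$, depending only on $q$ and $\Lambda_1$, and a method such that, for every cost function,*
$$TC(\varepsilon)\le C\sum_{k=1}^Nc\bigl(\eta2^{-N/k}\bigr).\tag{3}$$

(ii) *If $c(\delta)=O(\log2/\delta)$, there is a method with $TC(\varepsilon)=O\bigl(N\log(1+\min\{d,N\})\bigr)$.*

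For $c(\delta)=(\log2/\delta)^s$ with $s>1$, the sum in (3) is $O(c(\varepsilon))$. For $s=1$ it is of order $N\log N$. This does not conflict with the quadratic lower bound of [8], since our method is not an iteration of $\phi$.

## 4. Arbitrary algorithms—lower bounds on the number of values

Fix $R>0$ and $0<\theta\le1/4$. Let $\mathcal K_d$ consist of the real $d\times d$ matrix trigonometric polynomials $K$ of period 1 with $\|K(t)\|\le\theta$ for $|\operatorname{Im}t|\le R$. We study the equation
$$x=a+\bar Kx,\qquad\bar K=\int_0^1w(t)K(t)\,dt,\tag{4}$$
where $a=(\theta,0,\dots,0)^T$ and $w(t)=1-\cos2\pi t$. The weight $w$ is needed for the Dirichlet problem in Section 5. For $K\in\mathcal K_d$ we have $\|\bar K\|\le1/4$ and $\|x\|\ge\theta/2$.

A deterministic algorithm obtains $n$ exact products $K(t_i)v_i$, with $t_i\in[0,1]$ and $v_i\in\mathbb R^d$, and returns a vector $\tilde x$. Each pair $(t_i,v_i)$, as well as $\tilde x$, is an arbitrary Borel function of the preceding answers. A randomized algorithm is a measurable mixture of such algorithms. We require that $\|\tilde x-x\|\le\varepsilon$ with probability at least $2/3$ for each $K\in\mathcal K_d$.

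### 4.1. A rank inequality

In our use of the next lemma, $Q_{k,j}$ will be a quadrature rule available once $k$ groups of digits of $x$ are known. It is applied to a component of $x$ that was still undetermined at stage $j$.

**Lemma 3.** *Let $D,h\ge1$ be integers and $H=8^h$. Let $\rho\ge2$ satisfy $DH^2\le\rho^D$, and put $\lambda=\rho^{5D}$. For $0\le j<H$, let $\sigma_j:\mathbb Z\to\mathbb C$ vanish outside $\{0,\dots,D-1\}$ and satisfy $\max|\sigma_j|=1$. Suppose that the numbers $Q_{k,j}(\ell)$, for $1\le k\le H$, $0\le j<H$ and $|\ell|<DH$, satisfy*
$$Q_{k,j}(\ell)=0\quad\text{if }k\le j,\tag{5}$$
$$|Q_{k,j}(\ell)-\sigma_j(\ell)|\le\lambda^{j-k}\rho^{|\ell|+2D}\quad\text{if }k>j.\tag{6}$$
*Then the matrix $[Q_{k,j}(\mu-\nu)]$, with rows $(k,\mu)$ and columns $(j,\nu)$, $0\le\mu,\nu<DH$, has rank at least $hDH/8$.*

**Proof.** Scaling rows and columns, we pass to the matrix $T$ with entries
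$$\rho^{-3D}\lambda^{k-j}\rho^{-\mu-\nu}Q_{k,j}(\mu-\nu).$$
Define $P$ by the same formula with $\sigma_j$ in place of $Q_{k,j}$, for all $k$ and $j$. By (5) and (6), the entries of $E=T-P$ have modulus at most $\rho^{-D}$. The matrices have order $DH^2$, so $E$ and all its submatrices have norm at most 1.

Let $s_1(X)\ge s_2(X)\ge\cdots$ be the singular values of a matrix $X$, and put $V_r(X)=s_1(X)\cdots s_r(X)$, with $V_0=1$. If $V_r(X)\ge1$, then $V_{r'}(X)\ge1$ for all $r'\le r$. We shall also use the standard formula
$$V_r(X)=\max|\det(U^*XW)|,\tag{7}$$
where $U$ and $W$ range over matrices with $r$ orthonormal columns.

Let $T(j_0,L,m)$ be the submatrix of $T$ with $j_0<k\le j_0+L$, $j_0\le j<j_0+L$ and $0\le\mu,\nu<m$. We show by induction on $i=0,\dots,h$ that, for $0\le j_0\le H-8^i$,
$$V_{r_i}\bigl(T(j_0,8^i,D8^i)\bigr)\ge1,\qquad r_i=iD8^{i-1}.\tag{8}$$
The case $i=h$ gives the lemma, and the case $i=0$ is trivial. For $i\ge1$, put $L=8^i$ and $m=DL/8$. Then $m\ge D$ and $\lambda^L=\rho^{40m}$.

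*Low frequencies.* By (5), the matrix $T_1=T(j_0,L,m)$ is block triangular, with eight diagonal blocks covered by the induction hypothesis. Hence $V_{8r_{i-1}}(T_1)\ge1$ by (7).

Let $P_1$ be the corresponding part of $P$. Its row $(k,\mu)$ is $\lambda^k$ times a vector independent of $k$, so its rank is at most $m$. Also $\|P_1\|\le\rho^{-2D}\lambda^L$. Therefore
$$s_{m+1}(T_1)\le1,\qquad s_1(T_1)\le\lambda^L.$$
Put $r=\max\{8r_{i-1}-4m,0\}$. Then $V_r(T_1)\ge1$. If $r>0$, we also have $1\le V_{r+4m}(T_1)\le\lambda^{Lm}s_r(T_1)^{4m}$, and so
$$s_r(T_1)\ge\rho^{-10m}.\tag{9}$$

*High frequencies.* Let $T_2$ and $P_2$ be the submatrices of $T$ and $P$ with rows $(j_0+L,\mu)$, $2m\le\mu<8m$, and columns $(j_0,\nu)$, $2m\le\nu<7m$. On these indices, $[\sigma_{j_0}(\mu-\nu)]$ represents multiplication of polynomials of degree less than $5m$ by $\sum_\ell\sigma_{j_0}(\ell)\zeta^\ell$.

The Mahler measure $\mathcal M$ is multiplicative. For a polynomial $g$ of degree at most $e$ it satisfies $2^{-e}\|g\|\le\mathcal M(g)\le\|g\|$, where $\|g\|$ is the Euclidean norm of the coefficients; see [11]. The multiplication matrix thus has smallest singular value at least $2^{-D-5m}\ge\rho^{-6m}$. Including the scaling factors, we obtain
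$$s_{5m}(T_2)\ge s_{5m}(P_2)-1\ge\rho^{40m-3m-8m-7m-6m}-1=\rho^{16m}-1.\tag{10}$$

*Joining the two parts.* The matrices $T_1$ and $T_2$ occupy disjoint rows and disjoint columns of $T(j_0,L,8m)$. Where a row of one meets a column of the other, we have $\mu-\nu<0$ or $\mu-\nu>D$, so $P$ vanishes there. Compress to the first $r$ pairs of singular vectors of $T_1$ and the $5m$ pairs of $T_2$. The result is
$$\begin{pmatrix}\Sigma_1&E_{12}\\E_{21}&\Sigma_2\end{pmatrix},\qquad\|E_{12}\|,\|E_{21}\|\le1,$$
where $\Sigma_1,\Sigma_2$ are diagonal and contain the singular values. (The first block is absent if $r=0$.) By (9) and (10), every singular value of $\Sigma_2-E_{21}\Sigma_1^{-1}E_{12}$ is at least $\rho^{16m}-1-\rho^{10m}\ge1$. The determinant of the compression therefore has modulus at least $\det\Sigma_1\ge1$. Its order is $r+5m\ge8r_{i-1}+m=r_i$, and (8) follows from (7). □

### 4.2. A random coefficient matrix

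Consider a randomized algorithm for (4) that uses $n$ products. We may assume that $d\le N$, by padding smaller matrices with zeros. We may also assume that $1\le n\le N^2$. In the rest of the argument $N$ is larger than a constant depending on $R$ and $\theta$.

Put $\rho=2e^{2\pi R}$, and let $\Phi(t)\in\mathbb R^{2N+1}$ have the components
$$1,\qquad\sqrt2\,\rho^{-\nu}\cos2\pi\nu t,\qquad\sqrt2\,\rho^{-\nu}\sin2\pi\nu t\qquad(1\le\nu\le N).$$
Let $d_1=d(2N+1)$, and let $G$ be a $d\times d_1$ matrix of independent standard normal variables. Define
$$K(t)v=\theta_d\,G\bigl(\Phi(t)\otimes v\bigr),\qquad\theta_d=\frac{\theta}{80\sqrt d}.$$
Each $d\times d$ block of $G$ has expected norm at most $2\sqrt d$; see [3]. The suprema of the moduli of the components of $\Phi$ on the strip sum to less than 4. By Markov's inequality, the event $\mathcal G=\{K\in\mathcal K_d\}$ has probability at least $9/10$. By Fubini's theorem, we can fix a deterministic algorithm for which
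$$\mathbb P\bigl(\mathcal G,\ \|\tilde x-x\|\le\varepsilon\bigr)\ge3/5.\tag{11}$$

Put $y_i=\Phi(t_i)\otimes v_i$ and $\bar\Phi=\int_0^1w\Phi\,dt$. For $0\le l\le n$ define
$$Y_l=\operatorname{span}\{y_1,\dots,y_l\},\qquad e_l=\operatorname{dist}(\bar\Phi\otimes x,Y_l).$$
The next lemma says that, after $l$ products, $x$ is undetermined at about the scale $e_l$ in any given direction.

**Lemma 4.** *Let the unit vector $g\in\mathbb R^d$ and the real number $\gamma$ be Borel functions of the first $l$ answers. For every $\beta>0$,*
$$\mathbb P\bigl(\mathcal G,\ |g^Tx-\gamma|<\beta e_l\bigr)\le8\beta d_1^{3/2}/\theta_d.$$

**Proof.** Condition on the first $l$ answers. They determine $Y_l$ and the restriction of $G$ to it. The restriction of $G$ to $Y_l^\perp$ remains standard Gaussian. This follows by induction on $l$ from rotational invariance, because $y_i$ is determined before the $i$th answer is seen.

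Fix an orthonormal basis of $Y_l^\perp$. On the event in question, some basis vector $u$ satisfies
$$|g^Tx-\gamma|<\beta\sqrt{d_1}\,|u^T(\bar\Phi\otimes x)|.\tag{12}$$
For a given $u$, the variable $\tau=g^TGu$ is standard normal and independent of $G-\tau gu^T$. Fix the latter matrix. Varying $\tau$ changes $\bar K$ by multiples of one matrix of rank at most one. By Cramer's rule, $\chi(\tau)=g^Tx-\gamma$ is a quotient of two polynomials of degree at most one. (If $\det(I-\bar K)$ vanishes for all $\tau$, then $\mathcal G$ does not occur.) Differentiating (4) gives
$$\chi'(\tau)=\theta_d\,\bigl(g^T(I-\bar K)^{-1}g\bigr)\,u^T(\bar\Phi\otimes x).$$

On $\mathcal G$ the middle factor is at least $1/2$. Thus (12) implies $|\chi|<\beta_1|\chi'|$, where $\beta_1=2\beta\sqrt{d_1}/\theta_d$. This is impossible if $\chi$ is constant. Otherwise $\chi'/\chi$ is a sum of at most two terms $\pm1/(\tau-\tau_i)$, so $\tau$ lies within $2\beta_1$ of one of at most two fixed points. The probability of this is at most $4\beta_1$. Summation over the basis completes the proof. □

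Let $g_1,\dots,g_n$ be any unit vectors such that $g_l$ is a Borel function of the first $l-1$ answers. Apply Lemma 4 with $\beta=N^{-6}$ to each $g_l$, taking $\gamma=0$. Apply it also to the first coordinate vector after $n$ answers, taking $\gamma=\tilde x_1$. The exceptional events have total probability $O(N^{-1/2})$. By (11), there is a realization $K\in\mathcal K_d$ for which
$$e_n\le N^62^{1-N},\qquad|g_l^Tx|\ge N^{-6}e_{l-1}\quad(1\le l\le n).\tag{13}$$

The distances $e_l$ also bound the errors of certain quadrature rules. Write the projection of $\bar\Phi\otimes x$ onto $Y_l$ as $\sum_{i=1}^nb_{l,i}y_i$, with $b_{l,i}=0$ for $i>l$. Put $\zeta=\zeta(t)=\exp(2\pi\sqrt{-1}\,t)$ and $\zeta_i=\zeta(t_i)$. For
$$\psi=\sum_{|\nu|\le N}\psi_\nu\zeta^\nu,\quad\psi_\nu\in\mathbb C^d,\qquad\text{let}\quad\|\psi\|_\rho^2=\sum_\nu\rho^{2|\nu|}\|\psi_\nu\|^2.$$
There is a vector $\Psi\in\mathbb C^{d_1}$ of norm $\|\psi\|_\rho$ such that $\Psi^T(\Phi(t)\otimes v)=\psi(t)^Tv$ for all $t$ and $v$. The Cauchy–Schwarz inequality gives
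$$\left|\sum_{i=1}^nb_{l,i}\,\psi(t_i)^Tv_i-\int_0^1w(t)\,\psi(t)^Tx\,dt\right|\le e_l\|\psi\|_\rho.\tag{14}$$

### 4.3. Counting the products

We first show that $n\ge c_1N$ in every dimension. We may suppose that $n\le N$. Take a realization satisfying (13), with arbitrary constant $g_l$, and use (14) with $l=n$ and
$$\psi=\frac{x}{\|x\|}\prod_{i=1}^n|\zeta-\zeta_i|^2.$$
The sum in (14) vanishes, and $\|\psi\|_\rho\le(4\rho)^n$. Since $w=|\zeta-1|^2/2$, the integrand is $\|x\|/2$ times the squared modulus of a monic polynomial in $\zeta$. Its integral is at least $\|x\|/2\ge\theta/4$. Hence $\theta/4\le N^62^{1-N}(4\rho)^n$, and $n\ge c_1N$.

Now let $64\le d\le N$, and set
$$h=\lfloor\log_{64}d\rfloor,\qquad H=8^h,\qquad D=\left\lfloor\frac{N}{8H\log\rho}\right\rfloor,\qquad\lambda=\rho^{5D}.$$
We have $H^2\le d\le N$, so $D$ is at least a constant multiple of $\sqrt N$. In particular, $\rho^D\ge N^9\ge DH^2$ for large $N$. Assume, for a contradiction, that
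$$n<hDH/8.\tag{15}$$

For each $l=1,\dots,n$, choose a nonzero polynomial $\omega_l=\sum_{\nu=1}^{D-2}\omega_{l,\nu}\zeta^\nu$, with $\omega_{l,\nu}\in\mathbb R^d$, such that
$$\omega_l(t_i)^Tv_i=0\qquad(1\le i\le l).\tag{16}$$
This is possible because there are at most $2n<dD/4$ real equations in $d(D-2)$ unknowns. The equations depend only on the first $l-1$ answers, and Gaussian elimination makes $\omega_l$ a Borel function of these answers.

The polynomial $w\omega_l$ has real vector coefficients and frequencies in $\{0,\dots,D-1\}$. Normalize $\omega_l$ so that the largest norm of these coefficients is 1, and let $g_l$ be the first coefficient of that norm. The coefficients of $w\omega_l$ are $-1/2$ times the second differences of those of $\omega_l$. Summing twice gives $\|\omega_{l,\nu}\|\le D^2$. Hence
$$\|\zeta^{-\ell}\omega_l\|_\rho\le D^3\rho^{|\ell|+D}\qquad(|\ell|<DH),\tag{17}$$
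and the frequencies occurring here have modulus at most $2DH\le N$.

Fix a realization satisfying (13) for these $g_l$. For large $N$ we have $e_0\ge\|x\|\ge\theta/2>\lambda^{-1}$. Since $\lambda^{H+1}\le\rho^{6DH}\le2^{3N/4}$, we also have $e_n\le\lambda^{-H-1}$. Thus the numbers
$$l_j=\min\{l:e_l\le\lambda^{-j-1}\},\qquad j=0,\dots,H,$$
satisfy $1\le l_0\le\dots\le l_H\le n$. Let $Z_j$ be the largest modulus of a Fourier coefficient of $w\,\omega_{l_j}^Tx$. By (13) and the minimality of $l_j$,
$$Z_j\ge|g_{l_j}^Tx|\ge N^{-6}\lambda^{-j-1}.\tag{18}$$
Define
$$\sigma_j(\ell)=\frac1{Z_j}\int_0^1w\,\zeta^{-\ell}\,\omega_{l_j}^Tx\,dt,\qquad Q_{k,j}(\ell)=\frac1{Z_j}\sum_{i=1}^nb_{l_k,i}\,\zeta_i^{-\ell}\,\omega_{l_j}(t_i)^Tv_i.$$

The sequences $\sigma_j$ are as in Lemma 3. If $k\le j$, then $l_k\le l_j$, and (16) gives (5). For $k>j$, inequalities (14), (17) and (18) give
$$|Q_{k,j}(\ell)-\sigma_j(\ell)|\le\lambda^{j-k}N^6D^3\rho^{|\ell|+D}\le\lambda^{j-k}\rho^{|\ell|+2D},$$
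which is (6). On the other hand,
$$Q_{k,j}(\mu-\nu)=\sum_{i=1}^n\bigl(b_{l_k,i}\,\zeta_i^{-\mu}\bigr)\bigl(Z_j^{-1}\zeta_i^{\nu}\,\omega_{l_j}(t_i)^Tv_i\bigr),$$
so the matrix in Lemma 3 has rank at most $n$. The lemma now contradicts (15). Therefore $n\ge hDH/8$, which is at least a constant multiple of $N\log(1+d)$. We have proved the following theorem.

**Theorem 2.** *There are $c_1,\varepsilon_0>0$, depending only on $R$ and $\theta$, with the following property. Let $d\ge1$ and $\varepsilon\le\varepsilon_0$. If a randomized algorithm uses at most $n$ products and, for each $K\in\mathcal K_d$, solves (4) to within $\varepsilon$ with probability at least $2/3$, then*
$$n\ge c_1N\log(1+\min\{d,N\}).$$

Let us return to perturbed values. For $\theta\le\min\{q,1-q,1/4\}$, the map $F(x)=x-a-\bar Kx$ satisfies (1) and (2). The function $wK$ is periodic, analytic and bounded in a fixed strip. The trapezoidal rule therefore gives $F(x)$ with error $\delta$ from $O(\log2/\delta)$ products. If $c(\delta)=\log2/\delta$, a method of total cost $TC(\varepsilon)$ thus yields an algorithm for (4) with $O(TC(\varepsilon))$ products. Theorems 1 and 2 now give matching bounds.

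**Theorem 3.** *Let $c(\delta)=\log2/\delta$. The minimal total cost, over all methods, of solving the equations that satisfy (1) and (2) is $\Theta\bigl(N\log(1+\min\{d,N\})\bigr)$, uniformly in $d\ge1$ and sufficiently small $\varepsilon$.*

## 5. Application to boundary-value problems

We consider the two problems of [7,8], both now for systems of dimension $d$ on $[0,1]$:
$$z'=f(t,z),\qquad p(z(0),z(1))=0,\tag{19}$$
$$z''=f(t,z),\qquad z(0)=A,\quad z(1)=B.\tag{20}$$
Fix $R,M>0$, $\Lambda\ge1$ and $q\in(0,1)$. The boundary conditions are known to the algorithm. We assume that $\|A\|\le1$, and that $p:\mathbb R^d\times\mathbb R^d\to\mathbb R^d$ has continuous first and second derivatives of norm at most $\Lambda$.

For (19), let $y(t,x)$ solve the differential equation with $y(0)=x$, and put $F(x)=p(x,y(1,x))$. For (20), take $y(0)=A$ and $y'(0)=x$, and put $F(x)=y(1,x)-B$. The class of right-hand sides consists of all $f$ with the following two properties.

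1. The function $f$ is real for real arguments. It is holomorphic, with $\|f\|\le M$, on
$$\{(t,z)\in\mathbb C\times\mathbb C^d:\ \operatorname{dist}(t,[0,1])<R,\ \|z\|<3+M+2R\}.$$
2. The shooting function $F$ satisfies (1).

We seek $z=y(\cdot,\alpha)$ with error $\varepsilon$ in the supremum norm. For given boundary conditions, the complexity is the least number of adaptively chosen values $f(t,z)\in\mathbb R^d$, at real points with $t\in[0,1]$, that suffices for every $f$ in the class. Let $\operatorname{comp}(\varepsilon,d)$ be its supremum over the admissible boundary conditions. Define $\operatorname{comp}^{\rm ran}(\varepsilon,d)$ in the same way for randomized algorithms with success probability $2/3$.

### 5.1. Upper bounds

We need an initial-value solver whose cost does not depend on $d$. The one below makes very short Euler steps and extrapolates. It is related to Gragg's expansions in the step size [5], and to Runge–Kutta formulas with nearly coincident nodes [12].

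**Lemma 5.** *Let $y$ solve $y'=f(t,y)$ on $[0,1]$, with $y(0)$ given. Suppose that $f$ is holomorphic and bounded by $M$ on the union over $t\in[0,1]$ of the sets $\{(s,z):|s-t|<R,\ \|z-y(t)\|<2R\}$. Then, for $0<\delta\le1$, a uniform $\delta$-approximation to $y$ can be computed from $C\log2/\delta$ values of $f$, where $C$ depends only on $R$ and $M$.*

**Proof.** Put $r=\min\{R,R/M\}$, and divide $[0,1]$ into $\lceil2/r\rceil$ equal intervals. Let $t_0$ be the left end of one of them, and let $\|y_0-y(t_0)\|\le R$. The solution $u(t)=\sum a_kt^k$ of $u'=f(t_0+t,u)$, $u(0)=y_0$, is holomorphic for $|t|<r$, and $\|a_k\|\le Rr^{-k}$ for $k\ge1$. Its Taylor polynomial $\bar u_m$ of degree $m$ has error at most $R2^{-m}$ for $|t|\le r/2$.

Make $m$ Euler steps $y_{k+1}=y_k+\tau f(t_0+k\tau,y_k)$. Let $u_k$ be the polynomial of degree at most $k$ with $u_k(l\tau)=y_l$ for $0\le l\le k$. We claim that the coefficients of $u_k-\bar u_k$ are $O(\tau)$ as $\tau\to0$. Within this claim, constants may depend on $k$, $R$ and $M$, but on nothing else.

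The claim is clear for $k=0$. Assume it for $k$. On $|t|\le r/4$ and for small $\tau$, both $u_k$ and $\bar u_k$ stay within $R/2$ of $y_0$. By Cauchy's estimate, $g(t)=f(t_0+t,u_k(t))$ differs there by $O(\tau)$ from $f(t_0+t,\bar u_k(t))$. The $k$th Taylor coefficient of the latter function is $(k+1)a_{k+1}$. Since $y_{l+1}-y_l=\tau g(l\tau)$ for $l\le k$, Newton's interpolation formula gives
$$u_{k+1}(t)=u_k(t)+\frac{g[0,\tau,\dots,k\tau]}{k+1}\,t(t-\tau)\cdots(t-k\tau).$$
The divided difference equals
$$\frac1{2\pi\sqrt{-1}}\oint_{|t|=r/4}\frac{g(t)\,dt}{t(t-\tau)\cdots(t-k\tau)}=(k+1)a_{k+1}+O(\tau).$$
This proves the claim.

For a sufficiently small $\tau=\tau(m,R,M)$, the $m$ values therefore give $u$ on the whole subinterval with error $2R2^{-m}$. Apply this procedure on the successive subintervals. Within distance $R$ of $y(t)$, the function $f$ has Lipschitz constant $M/R$ in $z$. By Gronwall's inequality the global error is $O(2^{-m})$, and it remains below $R$ once $m$ exceeds a constant. It suffices to take $m=O(\log2/\delta)$. □

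For $\|x\|\le2$, Lemma 5 applies to (19). It applies with a larger $M$ to (20), written as a first-order system. The shooting function thus has cost function $c(\delta)=O(\log2/\delta)$.

Cauchy's estimates and the variational equations bound the first two derivatives of $y(t,x)$ in $x$, independently of $d$. Hence $F$ satisfies (2). We use Theorem 1(ii) to find $\alpha$ to within $\varepsilon/C$, and then solve one more initial-value problem. Altogether this takes $O(N\log(1+\min\{d,N\}))$ values.

Consider in particular the separated conditions
$$\Pi_kz(1)+(I-\Pi_k)z(0)=a,\qquad1\le k\le d/2,\tag{21}$$
where $\Pi_k$ projects onto the first $k$ coordinates and $a=(\theta,0,\dots,0)^T$. The range of $\Pi_k$ is invariant under $F$, so $d$ may be replaced by $k$ in the upper bound.

### 5.2. Lower bounds

We embed equation (4) in each problem. Put $\vartheta=\sqrt\theta$. Components of $f$ that are not specified below are zero.

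For (19) with conditions (21), let $u$ and $v$ be the first and last $k$ coordinates of $z$. Given $K\in\mathcal K_k$, set
$$u'=-\vartheta(v+tg),\qquad v'=g,\qquad\text{where }g=\vartheta^{-1}w(t)K(t)(u+\vartheta tv).$$
The vector $x=u+\vartheta tv$ is constant. From $u(1)=a$ and $v(0)=0$ we get
$$x=a+\vartheta\int_0^1g\,dt=a+\bar Kx.$$
Thus $u(0)$ solves (4). For the supremum over boundary conditions we take $k=\lfloor d/2\rfloor$.

For (20) with $d\ge3$, use three blocks $z_1,z_2,z_3$ of size $k=\lfloor d/3\rfloor$. Given $K\in\mathcal K_k$, set
$$z_1''=g,\qquad z_2''=tg,\qquad z_3''=\vartheta(t^2g-6z_1),$$
where
$$g=-\frac{w(t)}{2t^2(1-t)^2}K(t)\xi,\qquad\xi=\vartheta^{-1}z_3-2tz_2+t^2z_1.$$
The scalar factor in $g$ is entire, because $w=2\sin^2\pi t$. Take $A=0$, and let $B$ have the blocks $0$, $a$, $2\vartheta a$, followed by zeros.

Differentiation gives $\xi''=4(tz_1'-z_1-z_2')$ and $\xi'''=0$. Also $\xi(0)=\xi(1)=0$. Hence $\xi=2t(1-t)x$ with $x=z_2'(0)$, and
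$$a=z_2(1)=x+\int_0^1t(1-t)g\,dt=x-\bar Kx.$$
Thus $2\xi(1/2)$ solves (4).

In both constructions $f$ is linear in $z$, with a coefficient matrix of norm $O(\sqrt\theta)$ on the complex domain. It follows that $\|f\|=O(\sqrt\theta)$, $\|I-F'\|=O(\sqrt\theta)$ and $\|F(0)\|=O(\theta)$. So $f$ belongs to our class if $\theta$ is a sufficiently small constant depending on $R$, $M$ and $q$. One value of $f$ requires one product with $K(t)$, and an $\varepsilon$-approximation to $z$ gives $x$ with error $O(\varepsilon)$. Theorem 2 yields the lower bound $c_1N\log(1+\min\{k,N\})$.

It remains to obtain the bound $c_1N$ for initial-value problems, which also covers (19) with $d=1$, and for (20) with $d\le2$. Take $K\in\mathcal K_1$, and let $z_1$ now denote the first coordinate of $z$.

- If $z_1'=wK$ and $z(0)=0$, then $\bar K=z_1(1)$.
- If $z_1''=K$ and $A=B=0$, then $\bar K=\int_0^1w''z_1\,dt$.

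These right-hand sides belong to the class for small $\theta$. In each case we obtain $x=\theta/(1-\bar K)$ with error $O(\varepsilon)$, and Theorem 2 applies in dimension one. This completes the proof of our main result.

**Theorem 4.** *There are $c_1,c_2,\varepsilon_0>0$, depending only on $R,M,\Lambda$ and $q$, such that the following statements hold for the class defined above, for all $d\ge1$ and $\varepsilon\le\varepsilon_0$.*

(i) *For each of the problems (19) and (20),*
$$c_1N\log(1+\min\{d,N\})\le\operatorname{comp}^{\rm ran}(\varepsilon,d)\le\operatorname{comp}(\varepsilon,d)\le c_2N\log(1+\min\{d,N\}).$$

(ii) *For (19) with the separated conditions (21), and $\theta$ the constant chosen above, the same bounds hold with $k$ in place of $d$ in the logarithm.*

(iii) *For (19) with the initial condition $z(0)=0$, the deterministic and randomized complexities lie between $c_1N$ and $c_2N$.*

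By (ii) and (iii), moving $k\le\min\{d/2,N\}$ of the conditions from the left end to the right end multiplies the complexity by a factor of order $\log(1+k)$.

We end with two remarks on the scope of the theorem. First, the right-hand sides used for the lower bounds are affine in $z$. These bounds therefore remain valid if partial or directional derivatives in $z$ are allowed, each vector counting as one value. Derivatives in $t$ and general linear information are not covered. Second, the theorem counts exact function values. The extrapolation in Lemma 5 greatly amplifies rounding errors, and we make no claim about the bit cost of the resulting algorithm.
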